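\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,fullpage,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{example}{Example}

\newcommand{\Lsf}{\mathsf{L}}
\newcommand{\Asf}{\mathsf{A}}
\newcommand{\Vsf}{\mathsf{V}}
\newcommand{\Dsf}{\mathsf{D}}
\newcommand{\casemod}{\textnormal{\textsc{CaseMod}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sep}{\mathcal{H}}
\newcommand{\TM}{\mathcal{T}}
\newcommand{\NM}{\mathcal{N}}
\newcommand{\nocollapse}{\mathrm{NP}\not\subseteq\mathrm{coNP/poly}}

\begin{document}

\title{Conditionally Optimal Compression Bounds for Plan Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A case-based planner solves a new task by adding steps to a stored plan. De Haan, Roubickova and Szeider classified this problem under sixteen parameterizations and found ten of them to be fixed-parameter tractable. For each of the ten, we give upper bounds and conditional lower bounds on the size to which an instance can be compressed in polynomial time.

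If the added steps come from a set of $k$ actions, then every instance can be compressed to $O(\sqrt{k}\,2^k)$ bits. With the step bound written in binary, this is optimal up to a constant factor, provided that some language in nondeterministic linear space needs nondeterministic circuits of exponential size. If the parameter $p$ is the number of actions plus the number of added steps, then $O(p\,\varphi^p)$ bits suffice, where $\varphi$ is the golden ratio. Both bases, $2$ and $\varphi$, are optimal under the non-uniform nondeterministic exponential time hypothesis. We also show that the one parameterization whose exact complexity was left open is XNL-complete under fpt-reductions.
\end{abstract}

\section{Introduction}
Finding a plan is PSPACE-complete, so it is attractive to start from a plan that has worked before. In case-based planning, a stored plan is connected to a new initial state and a new goal by additional steps, called \emph{glue steps}. De Haan, Roubickova and Szeider~\cite{HRS} formalized this as the problem \casemod{} and studied it under four restrictions, each of which contributes one number to the parameter.
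\begin{itemize}[itemsep=0pt]
\item[$\Lsf$:] the permitted number of glue steps;
\item[$\Asf$:] the number of actions available for glue steps;
\item[$\Vsf$:] the number of variables that these actions mention;
\item[$\Dsf$:] the number of values that these actions mention.
\end{itemize}
Their main result is that a combination of restrictions is fixed-parameter tractable if it contains $\Asf$ or both $\Vsf$ and $\Dsf$, and is W[1]-hard otherwise.

All tractable cases are derived from their Theorem~1, which treats $\Asf$ by enumerating the reachable states. For $k$ actions there are $O(k!)$ such states, so the standard argument turns this algorithm into a kernel of size $2^{O(k\log k)}$. This leaves open how much of an instance has to survive efficient preprocessing. The question is natural for plan reuse, where the planning domain and the stored plan may be huge although few actions are available for the repair.

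\paragraph{New Contribution}
We strengthen every tractable entry of the classification to an upper bound and a conditional lower bound on compression; see Table~\ref{tab:map}. The ten cases fall into four groups.

Our main result concerns $\Asf$. We compress every instance to $O(\sqrt{k}\,2^k)$ bits, whatever the domains of its variables. We then show that $o(\sqrt{k}\,2^k)$ bits are impossible if nondeterministic linear space is exponentially hard for nondeterministic circuits (Hypothesis~\ref{hyp:space}). Here, as throughout, the bound on the number of glue steps is written in binary. Under this hypothesis, an exponential compression size is thus determined up to a constant factor. The difficulty is that each additional action doubles the permitted size. A reduction can therefore afford only a constant number of auxiliary actions. All other actions must serve both to select one of exponentially many inputs and as the memory of a computation on that input.

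For the combination of $\Lsf$ and $\Asf$, the base of the exponential drops to the golden ratio $\varphi=(1+\sqrt5)/2$. Neither $2$ nor $\varphi$ can be lowered under the non-uniform nondeterministic exponential time hypothesis (Hypothesis~\ref{hyp:neth}). Both bases are also attained by kernels. Our lower bounds use an empty stored plan, so they apply to plan generation as well.

Finally, for $\Vsf$ alone the classification gives W[$t$]-hardness for all $t$, but no completeness result. A short argument shows that this case is XNL-complete under fpt-reductions.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Restrictions & Achievable size & Impossible size & Assumption\\
\midrule
$\{\Asf\}$, $\{\Asf,\Dsf\}$ & $O(\sqrt p\,2^p)$ (Thm~\ref{thm:upper}) & $o(\sqrt p\,2^p)$ (Thm~\ref{thm:a}) & Hypothesis~\ref{hyp:space}\\
 & & $2^p/p^{\omega(1)}$ (Thm~\ref{thm:a}) & Hypothesis~\ref{hyp:neth}\\
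$\{\Lsf,\Asf\}$, $\{\Lsf,\Asf,\Dsf\}$ & $O(p\,\varphi^p)$ (Thm~\ref{thm:upper}) & $O((\varphi-\varepsilon)^p)$ (Thm~\ref{thm:la}) & Hypothesis~\ref{hyp:neth}\\
$\{\Vsf,\Dsf\}$, $\{\Lsf,\Vsf,\Dsf\}$ & $O(p^{\varepsilon p})$ (Prop~\ref{prop:vd}) & $p^{o(p)}$ (Prop~\ref{prop:vd}) & Hypothesis~\ref{hyp:neth}\\
all supersets of $\{\Vsf,\Asf\}$ & $O(p^2\log p)$ (Prop~\ref{prop:va}) & $O(p^{2-\varepsilon})$ (Prop~\ref{prop:va}) & $\nocollapse$\\
\bottomrule
\end{tabular}
\caption{Compression sizes in bits for the ten tractable variants of \casemod. The parameter is $p$, and $\varepsilon>0$ is an arbitrarily small constant. The upper bounds are unconditional.}
\label{tab:map}
\end{table}

\section{Preliminaries}
We fix notation for planning and plan reuse, and state the assumptions behind the lower bounds. We write $[n]=\{1,\dots,n\}$, and $\log$ has base~2.

\paragraph{Planning}
We work with SAS+ planning~\cite{BN}. A \emph{planning instance} $\Pi=(V,I,G,A)$ has a set $V$ of variables with finite domains, an initial state $I$, a goal $G$ and a set $A$ of actions. A state assigns values to all variables, and a partial state to some of them. The goal is a partial state, and so are the precondition and the postcondition of an action. An action is \emph{applicable} in a state that agrees with its precondition, and it then \emph{writes} the values of its postcondition. As in~\cite{HRS}, an inapplicable action has no effect. A \emph{plan} is a sequence of actions, and $s[\pi]$ is the state that the plan $\pi$ produces from the state $s$. A plan is a \emph{solution} if $I[\pi]$ agrees with $G$. It is \emph{valid} if all its steps are applicable when it is run from $I$. An instance is \emph{Boolean} if all domains are $\{0,1\}$.

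A \emph{task} is a planning instance together with a length bound. It is \emph{positive} if it has a solution within the bound. Inapplicable steps can be deleted, so for tasks it suffices to consider valid plans.

\paragraph{Case-Based Planning}
A \emph{case} $(J,c)$ consists of a stored plan $c$ and the state $J$ from which it starts. The following problem was introduced in~\cite{HRS}.
\begin{quote}
\casemod

\emph{Instance:} a planning instance $\Pi=(V,I,G,A)$, a case $(J,c)$ over $V$ and $A$, a set $A'\subseteq A$ of glue actions, and an integer $M$ in binary.

\emph{Question:} Are there plans $\pi_1,\pi_2$ over $A'$, with at most $M$ steps in total, such that $I[\pi_1]=J$ and the concatenation $\pi_1c\,\pi_2$ is a solution of $\Pi$?
\end{quote}
Let $k=|A'|$, and let $v$ and $d$ be the numbers of variables and values mentioned in $A'$. The restrictions $\Lsf,\Asf,\Vsf,\Dsf$ stand for $M,k,v,d$, respectively. For a set $R$ of restrictions, $R$-\casemod{} has as its parameter $p$ the sum of the corresponding numbers.

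\paragraph{Parameterized Complexity}
A \emph{compression of size $f$} is a deterministic polynomial-time algorithm that maps each instance with parameter $p$ to a string of at most $f(p)$ bits, such that a positive and a negative instance never receive the same string. We take $f$ to be nondecreasing. A \emph{kernel} is a compression whose output is an equivalent instance of the same problem. Lower bounds for compressions therefore also hold for kernels.

The class XNL consists of the parameterized problems that a nondeterministic machine decides in space $f(p)\log n$ on inputs of length $n$, for a computable $f$~\cite{CFG}. Since the classification in~\cite{HRS} uses fpt-reductions, we close XNL under these reductions.

A \emph{nondeterministic circuit} accepts an input if some setting of its additional guess bits makes it output~1. We use two hypotheses about such circuits.

\begin{hypothesis}\label{hyp:neth}
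There is a $\delta>0$ such that, for infinitely many $n$, no nondeterministic circuit of size $2^{\delta n}$ recognizes the unsatisfiable 3-CNF formulas on $n$ variables.
\end{hypothesis}

\begin{hypothesis}\label{hyp:space}
There are a language in $\mathrm{NSPACE}(O(n))$ and a $\delta>0$ such that, for infinitely many $n$, no nondeterministic circuit of size $2^{\delta n}$ recognizes its words of length $n$.
\end{hypothesis}

Hypothesis~\ref{hyp:neth} is the non-uniform nondeterministic exponential time hypothesis. It follows from the strong version formulated by Carmosino et al.~\cite{CGI}, and it implies $\nocollapse$. Hypothesis~\ref{hyp:space} is a hardness assumption of the kind used in derandomization~\cite{KvM,MV}.

Call a CNF formula \emph{sparse} if each clause has one to three literals and each variable occurs in at most three clauses. We encode sparse formulas on $n$ variables by strings of a fixed length $O(n\log n)$, and let ill-formed strings denote the empty formula. By the Sparsification Lemma~\cite{IPZ}, for each $\eta>0$ a 3-CNF formula can be written in time $2^{\eta n}n^{O(1)}$ as a disjunction of at most $2^{\eta n}$ 3-CNF formulas with $O_\eta(n)$ clauses. Replacing each variable by a cycle of equivalent copies makes these formulas sparse, with $O_\eta(n)$ variables. Hence Hypothesis~\ref{hyp:neth} fails if, for every $\varepsilon>0$ and all large $n$, the unsatisfiable sparse formulas on $n$ variables have nondeterministic circuits of size $2^{\varepsilon n}$.

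\section{Related Work}
Nebel and Koehler~\cite{NK} and Liberatore~\cite{Lib} showed that a stored plan does not lower the classical worst-case complexity of planning. The parameterized classification of de Haan et al.~\cite{HRS} does not address preprocessing. For plan generation, B\"ackstr\"om et al.~\cite{BJOS} determined which of their tractable fragments have polynomial kernels in the plan length. Kronegger et al.~\cite{KPP} classified many further parameters, and B\"ackstr\"om and Jonsson~\cite{BJ} gave explicit time and space bounds.

The closest upper bound that we know is due to Kaczmarczyk and Schierreich~\cite[Theorem~7]{KS}. In a study of planning width, they merge atoms that occur in the same way in all actions. This reduces a STRIPS instance with $k$ actions to at most $4\cdot8^k$ atoms and preserves its plans. Our Corollary~\ref{cor:kernel} lowers the base from $8$ to $2$ and allows arbitrary domains.

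Our lower bounds use the covering argument of Fortnow and Santhanam~\cite{FS}, as sharpened by Dell and van Melkebeek~\cite{DvM}. This argument is usually applied to bounds of polynomial size. In the exponential range, Cygan et al.~\cite{CPP} showed that \textsc{Edge Clique Cover} has no subexponential kernel unless $\mathrm{P}=\mathrm{NP}$. A problem that can be solved in time $2^{O(p)}n^{O(1)}$ has kernels of size $O(2^{\varepsilon p})$ for every $\varepsilon>0$. An optimal base greater than~1 can therefore exist only for problems without such an algorithm.

\section{Compression Bounds for Plan Reuse}
We begin with the upper bounds for few glue actions. We then develop common tools for the lower bounds, apply them to $\{\Asf\}$ and $\{\Lsf,\Asf\}$, and finish with the variants that contain $\Vsf$.

\paragraph{Compressing the case}
Regard the initial state of a task as written by an extra symbol $\iota$. The \emph{history} of a plan lists its distinct actions by their last occurrence, most recent first, followed by $\iota$. After a valid plan, each variable has the value given by the first letter of the history that writes it. A task with $k$ actions thus has at most $\sum_{j\le k} k!/j!\le 3\,k!$ reachable states, and larger length bounds can be lowered to this number.

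The next lemma replaces the stored plan by a single action, as in~\cite[Proposition~1]{HRS}.

\begin{lemma}\label{lem:task}
An instance of \casemod{} can be turned in polynomial time into an equivalent task with at most $k+1$ actions, at most $v+1$ variables, and length bound at most $\min\{M+1,\,3(k+1)!\}$. Conversely, a task is equivalent to the instance of \casemod{} with the same bound, $A'=A$, $J=I$ and the empty stored plan.
\end{lemma}
\begin{proof}
Compute $J[c]$. Glue steps do not change a variable that $A'$ does not mention. If $I$ differs from $J$ on such a variable, or $J[c]$ contradicts $G$ on it, output a trivial negative task. Otherwise delete all these variables. Add a variable $\star$ with initial value $0$ and goal value $1$. The actions are those of $A'$ and one action with precondition $J\cup\{\star\mapsto0\}$ and postcondition $J[c]\cup\{\star\mapsto1\}$. A valid solution uses the new action exactly once, so the bound $M+1$ gives an equivalent task. The converse is immediate.
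\end{proof}

For a task with action set $A$, let $E=A\cup\{\iota\}$. For a partial state $q$, let $\F_q$ be the family of all $X\subseteq E$ with the following property: for every variable $y$ on which $q$ is defined, if some member of $X$ writes $y$, then some member of $X$ writes the value $q(y)$ to $y$. This family contains $\emptyset$ and is closed under unions. We identify a prefix of a history with its set of letters.

\begin{lemma}\label{lem:history}
The state after a valid plan agrees with $q$ if and only if all prefixes of the history of the plan belong to $\F_q$.
\end{lemma}
\begin{proof}
Fix a variable $y$ of $q$ and consider the first letter of the history that writes $y$. Every prefix that contains a writer of $y$ contains this letter. So if the letter writes $q(y)$, all prefixes meet the condition for $y$. If it writes another value, the prefix ending with it violates the condition.
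\end{proof}

\begin{example}
Let $y$ be initially $0$. Suppose that $a_1$ sets it to $1$, $a_2$ sets it to $0$, and $a_3$ does not write it. For $q=\{y\mapsto1\}$, the family $\F_q$ consists of the sets that contain $a_1$ or avoid both $a_2$ and $\iota$. The plan $(a_1,a_2,a_3)$ has history $a_3a_2a_1\iota$. Its prefix $\{a_3,a_2\}$ is not in $\F_q$, and indeed the plan ends with $y=0$.
\end{example}

A union-closed family can be stored more compactly than by its truth table. The corresponding counting bound is due to Burosch et al.~\cite{BDK}; we give a proof because we need an efficient encoding. We use Hansel's theorem~\cite{Han} (see also~\cite[Section~7.2.1.6]{Knu}): an algorithm running in time $2^{O(m)}$ identifies any monotone Boolean function of $m$ variables from at most $2\binom{m}{\lfloor m/2\rfloor}$ adaptively chosen evaluations. The sequence of answers is then a code for the function.

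\begin{lemma}\label{lem:code}
From the truth table of a union-closed family $\F$ on an $m$-element set, one can compute in time $2^{O(m)}$ a string of $O(2^m/\sqrt m)$ bits that determines $\F$.
\end{lemma}
\begin{proof}
Split the ground set into parts $E_1,E_2$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. For $X_1\subseteq E_1$ and $X_2\subseteq E_2$, let $f_{X_1}(X_2)=1$ if and only if $X_1\cup Y_2\in\F$ for some $Y_2\subseteq X_2$. Let $g_{X_2}(X_1)=1$ if and only if $Y_1\cup X_2\in\F$ for some $Y_1\subseteq X_1$. By closure under unions,
\[X_1\cup X_2\in\F\iff f_{X_1}(X_2)=g_{X_2}(X_1)=1.\]
There are $O(2^{m/2})$ functions $f_{X_1}$ and $g_{X_2}$. Each is monotone, and so has a code of $O(2^{m/2}/\sqrt m)$ bits.
\end{proof}

\begin{theorem}\label{thm:upper}
If $\Asf\in R$, then $R$-\casemod{} has a compression of size $O(\sqrt p\,2^p)$. If $\{\Lsf,\Asf\}\subseteq R$, it has a compression of size $O(p\,\varphi^p)$.
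\end{theorem}
\begin{proof}
An instance of size at most $1.5^p$ is output unchanged, with one bit to indicate this. For larger instances, $2^{O(p)}$ is polynomial in the input size. We apply Lemma~\ref{lem:task}, so that $|E|\le k+2$, and consider the at most $k+2$ families $\F_q$ where $q$ is a precondition or the goal. By Lemma~\ref{lem:history} and induction on the length of a plan, these families determine the valid solutions. We output $|E|$, the length bound, and the codes from Lemma~\ref{lem:code}. This takes $O(k\log k)+O(k\cdot2^k/\sqrt k)$ bits, which proves the first claim.

For the second claim, the history of a plan with at most $M+1$ steps has at most $M+2$ letters. It is therefore enough to record, for each family, which sets of size at most $M+2$ belong to it. Since $1+1/\varphi=\varphi$, the number of such sets is at most
\[\sum_{j\le M+2}\binom{k+2}{j}\le\varphi^{M+2}\sum_{j}\binom{k+2}{j}\varphi^{-j}=\varphi^{M+k+4}.\qedhere\]
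\end{proof}

The compressed instance can be turned back into a planning instance. For disjoint sets $N_0,N_1$ of actions, a \emph{monitor} $\langle N_0,N_1\rangle$ is a fresh Boolean variable that the actions in $N_0$ set to $0$, the actions in $N_1$ set to $1$, and no other action writes. An action or the goal \emph{checks} a monitor if it requires the value $1$.

\begin{corollary}\label{cor:kernel}
In the two situations of Theorem~\ref{thm:upper} there are kernels of size $2^pp^{O(1)}$ and $\varphi^pp^{O(1)}$, respectively.
\end{corollary}
\begin{proof}
Small instances are again kept. Otherwise we keep the action names and the bound of the task, and replace all its variables. For each family $\F_q$ as above and each $Y\subseteq E$, let $Y^\circ$ be the largest member of $\F_q$ contained in $Y$. Introduce the monitor $\langle A\cap(Y\setminus Y^\circ),\,A\setminus Y\rangle$, with initial value $0$ exactly if $\iota\in Y\setminus Y^\circ$. Replace $q$ by checks of all its monitors.

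The monitor for $Y$ is $0$ exactly if the history has a letter outside $Y^\circ$ and the first such letter lies in $Y$. In that case, the prefix ending there is contained in $Y$ but not in $Y^\circ$, so it is not in $\F_q$. Conversely, if a prefix $Y$ is not in $\F_q$, then the monitor for $Y$ is $0$. By Lemma~\ref{lem:history}, the new task has the same valid solutions. It has at most $(k+2)2^{k+2}$ variables. If $\Lsf\in R$, only the sets with $|Y|\le M+2$ are needed.
\end{proof}

\paragraph{Tools for lower bounds}
By the converse in Lemma~\ref{lem:task}, it suffices to construct tasks. We first state the covering argument of~\cite{FS,DvM} for circuits.

\begin{lemma}\label{lem:or}
For every compression of $R$-\casemod{} there is a constant $\alpha$ with the following property. Let $Q\subseteq\{0,1\}^m$, and let $t,\lambda$ be positive integers. Suppose that a circuit of size $\sigma>mt$ maps every tuple $(x_1,\dots,x_t)$ of $m$-bit strings to a task that is positive if and only if some $x_i$ is in $Q$. If all these tasks are compressed to fewer than $\lambda t$ bits, then the complement of $Q$ has a nondeterministic circuit of size at most $2^\lambda\sigma^\alpha$.
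\end{lemma}
\begin{proof}
Call the compressed task the \emph{image} of the tuple. There are at most $2^{\lambda t}$ images. Start with $U=\{0,1\}^m\setminus Q$. While $U\ne\emptyset$, some image is shared by at least $(2^{-\lambda}|U|)^t$ tuples in $U^t$. At least $2^{-\lambda}|U|$ different strings occur in these tuples. Record the image and remove these strings from $U$. After at most $m2^\lambda$ repetitions, $U$ is empty.

On input $x$, the circuit guesses a tuple containing $x$ and accepts if its image was recorded. It accepts every $x\notin Q$ by construction. It accepts no $x\in Q$, because all recorded images come from negative tasks.
\end{proof}

We will store data in sets of actions when only some of the actions are still free. The same need arises in coding for memories with defects~\cite{KT} and for write-once memories~\cite{RS}. As in those settings, the solution is to give each value many representations.

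\begin{lemma}\label{lem:label}
Let $\Omega$ be a nonempty finite set, and let $U_1,\dots,U_m$ be subsets of a finite set $U$, each with more than $|\Omega|\ln(m|\Omega|)$ elements. Then the elements of $U$ can be labelled from $\Omega$ so that every label occurs in every $U_i$.
\end{lemma}
\begin{proof}
A uniformly random labelling misses a given label on $U_i$ with probability at most $e^{-|U_i|/|\Omega|}<1/(m|\Omega|)$. Apply the union bound.
\end{proof}

In the two main constructions, the actions consist of a set $Z$ of \emph{tokens} and a set of \emph{separators}. The separators are the arcs of a directed \emph{control graph} without loops, which has one Boolean variable for each node. An arc requires the variable of its tail to be $1$, resets it, and sets the variable of its head to $1$. Initially only a start node has value $1$, and the goal is to give value $1$ to a final node. The separators of a valid plan thus form a walk in the graph. They cut the plan into \emph{phases}, and each separator \emph{ends} the phase before it.

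A \emph{test} at a separator $h$ is given by a set $\Sep$ of separators and a family $\G$ of subsets of $Z$. At an occurrence of $h$, the \emph{window} of the test is the set of tokens used since the latest earlier separator from $\Sep$, or since the start of the plan if there is none. The test is passed if the window includes a member of $\G$.

To enforce the test, we let $h$ check a monitor $\langle\Sep,Z\setminus X\rangle$, with initial value $0$, for every $X\subseteq Z$ that includes no member of $\G$. This monitor is $1$ exactly if the window is not contained in $X$. So all these monitors are $1$ exactly if the test is passed. A test costs at most $2^{|Z|}$ variables and no action. If the window is known to have exactly $j$ elements, we can test any property of it, by taking for $\G$ the $j$-sets with that property.

\paragraph{Few glue actions}
The following lemma is the core of the paper. With $K=80w$ tokens, it combines $\Theta(2^K/\sqrt K)$ inputs into one task. If the inputs have length $\Theta(K)$, then their total length has the order of the bound in Theorem~\ref{thm:upper}, and the number of separators is constant.

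\begin{lemma}\label{lem:main}
Let $\TM$ be a nondeterministic Turing machine with read-only input, and let $C\ge1$. There is a constant $\kappa$ such that the following holds for all sufficiently large $w$, all $\Delta\in[w]$ and all $m\le\Delta w$ such that $\TM$ uses space at most $Cw$ on inputs of length $m$. Let $t=\frac12\binom{80w}{40w}$. Then a circuit of size $2^{O(w)}$ maps any $t$ strings of length $m$ to a Boolean task with at most $80w+\kappa\Delta$ actions, which is positive if and only if $\TM$ accepts one of the strings. The constant in $O(w)$ does not depend on $\TM$ or $C$.
\end{lemma}
\begin{proof}
A solution will consist of rounds, each of which uses every token once. The set of tokens in the first half of a round never changes, and it selects an input. The order of the other tokens stores a configuration of a machine.

\medskip\noindent\emph{Addresses and claims.}
Take $80w$ tokens. Among them fix five disjoint groups of $5w$ tokens each: the \emph{pointers} $P$, and groups $Y_{\beta,j}$ for $\beta,j\in\{0,1\}$. We call $Y_{\beta,0}\cup Y_{\beta,1}$ \emph{bank} $\beta$. The remaining tokens are \emph{fillers}.

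For a random set $S$ of $40w$ tokens, the number of tokens of a group outside $S$ has mean $2.5w$ and variance at most $1.25w$. By Chebyshev's inequality, with probability at least $1-25/w$ every group has at least $2w$ tokens outside $S$. Fix $t$ sets with this property and call them \emph{addresses}. We index the input strings as $x_S$ by the addresses.

Pad $x_S$ with zeros and view it as a matrix with $w$ rows and $\Delta$ columns. Order $P$, and put $\Sigma=[\Delta]\times\{0,1\}$. A \emph{claim} is a pair $(a,\tau)\in P\times\Sigma$. The claim $(a,(j,b))$ is \emph{true for} $S$ if $a$ is the $i$-th element of $P\setminus S$ for some $i\le w$, and the entry $(i,j)$ of $x_S$ is $b$. Otherwise it is \emph{false for} $S$.

\medskip\noindent\emph{A machine that makes claims.}
We replace $\TM$ by a nondeterministic one-tape machine $\NM$ that starts with only $w,\Delta,m$ on its tape and simulates $\TM$. When $\TM$ needs the entry $(i,j)$ of its input, $\NM$ guesses and makes claims
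\[(a_1,(j,b_1)),\ \dots,\ (a_w,(j,b_w))\qquad\text{with } a_1<\dots<a_w,\]
one at a time, and continues with the bit $b_i$. This needs $O(\log w)$ extra space. The claims can be chosen true for $S$. If they are all true for $S$, then $a_1,\dots,a_w$ are the first $w$ elements of $P\setminus S$, so $b_i$ is correct. Hence
\begin{equation}\label{eq:claims}
\text{$\TM$ accepts $x_S$}\iff\text{$\NM$ has an accepting run whose claims are all true for $S$.}
\end{equation}
This holds on any tape of fixed length at least $C'w$, for an integer $C'$ depending on $\TM$ and $C$. The ends of the tape are marked, and a run that exhausts the tape does not accept.

At each end of the tape we reserve a field of $O(\log w)$ cells, including a flag. A field whose flag is raised \emph{displays} the claim written in it. To make a claim, $\NM$ writes it into both fields, raises the right flag, raises the left flag, lowers the left flag, and lowers the right flag. Both flags are down initially and on acceptance, and $\NM$ accepts with its head on the first cell.

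We write configurations as words over a fixed alphabet $\Gamma$, attaching the machine state to the scanned cell. We may assume that $\NM$ has two transition functions, so that each configuration has a $0$-successor and a $1$-successor. Each symbol of either successor is determined by the symbol in the same position and its neighbours. The \emph{tag} of a configuration is $\tau\in\Sigma$ if the left field displays a claim $(a,\tau)$. It is $\mathrm{accept}$ if the configuration is accepting, and $\mathrm{idle}$ otherwise.

\medskip\noindent\emph{Labels.}
Put
\[r=|\Gamma|^{2C'},\qquad \ell=\lceil C'w/r\rceil,\qquad u=\lfloor w/r\rfloor.\]
The tape consists of $r$ \emph{blocks} of length $\ell$. For large $w$, the two fields lie within the first and the last block. In each group $Y_{\beta,j}$, label the $u$-subsets with words in $\Gamma^\ell$ so that every $w$-subset of the group contains $u$-subsets with all labels. Lemma~\ref{lem:label} allows this for large $w$, since there are at most $2^{5w}$ such $w$-subsets and
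\[\binom wu\ge r^{u}\ge r^{w/r-1},\qquad\text{whereas}\qquad|\Gamma|^\ell\le|\Gamma|\,r^{w/(2r)}.\]

\medskip\noindent\emph{Rounds.}
A round has phases numbered $-2,-1,\dots,r+2$. Its \emph{type} is $\mathrm{start}$, $\mathrm{step}_0$, $\mathrm{step}_1$, or $\mathrm{copy}_\tau$ for a tag $\tau$. Each of these $2\Delta+5$ types has its own path of $r+5$ separators in the control graph, so we can take $\kappa=7(r+5)$. The paths are joined so that the walks from the start node to the final node are those with types
\[\mathrm{start},\ \mathrm{copy},\ \mathrm{step},\ \mathrm{copy},\ \mathrm{step},\ \dots,\ \mathrm{copy}_{\mathrm{accept}}.\]
Let $\Sep_i$ be the set of separators, of all types, that end phase $i$. Let $B_i$ denote the set of tokens in phase $i$ of a round. The phases have the following roles and sizes $n_i$.
\begin{center}\small
\begin{tabular}{@{}lcccccc@{}}
\toprule
phase $i$ & $-2$ & $-1$ & $0$ & $1,\dots,r$ & $r+1$ & $r+2$\\
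role & address & pointer & spare tokens & tape blocks & spare tokens & pointer\\
$n_i$ & $40w$ & $1$ & $15w$ & $2u$ each & $25w-2ru-2$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
The sizes sum to $80w$, and $n_{r+1}\ge15w$. The length bound of the task is $3\,k!$, where $k$ is its number of actions, so the bound is no restriction. We cut every solution where it reaches the final node. All its rounds are then complete. We now impose six groups of conditions, and note what each implies together with the preceding ones.

\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item\label{c:size} Each token $z$ checks a monitor $\langle\{z\},\Sep_{r+2}\rangle$ with initial value $1$. It can thus occur at most once per round. Each separator in $\Sep_i$ tests that $|B_i|\ge n_i$.

It follows that every token occurs exactly once per round and that $|B_i|=n_i$. From now on we can test any property of a union $B_i\cup\dots\cup B_j$ at the end of phase $j$, and the property may depend on the type of the round. The window is opened by $\Sep_{i-1}$, or by $\Sep_{r+2}$ if $i=-2$.

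\item\label{c:layout} In every round we test the following. The set $B_{-2}$ is an address. The sets $B_{-1}$ and $B_{r+2}$ are contained in $P$. The set $B_0$ avoids bank~1, and $B_{r+1}$ avoids bank~0. For $j\in[r]$, the set $B_j$ consists of $u$ tokens of $Y_{0,\,j\bmod2}$ and $u$ tokens of $Y_{1,\,j\bmod2}$.

We call the label of $B_j\cap Y_{\beta,\,j\bmod2}$ the $j$-th block of bank $\beta$. Each bank thus \emph{holds} a word of length $r\ell$.

\item\label{c:keep} We \emph{protect} a token set $X$ at phase $i$ by testing, at the end of that phase, that all of $X$ has been used since the previous separator from $\Sep_i$. Then every token of $X$ that lay in a phase $\le i$ in the previous round does so in the current round. In all rounds but the first, we protect $Z$ at phase $-2$. In copy rounds we protect bank~0 at all phases, and in step rounds we protect bank~1 at all phases.

Since $|B_{-2}|$ is fixed, the address never changes. By \ref{c:layout}, the number of tokens of a bank in each phase is therefore the same in all rounds: it is prescribed in every phase other than the address phase and one spare phase. For the protected bank, the inclusions above are thus equalities for all $i$. So each token of that bank stays in its phase, and the bank holds the same word as in the previous round.

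\item\label{c:compute} In the start round we test that bank~0 holds the initial configuration of $\NM$. In a round of type $\mathrm{copy}_\tau$ we test that both banks hold the same word and that its tag is $\tau$. These are properties of single phases. In a round of type $\mathrm{step}_b$ we test that bank~0 holds the $b$-successor of the word in bank~1.

For the last test we use the windows $B_j\cup B_{j+1}$ with $1\le j<r$. Such a window determines blocks $j$ and $j+1$ of both banks, because these four blocks use four different groups. Every position lies, together with its neighbours, within two consecutive blocks. So these windows suffice.

\item\label{c:point} In a step round, the window $B_r\cup B_{r+1}\cup B_{r+2}$ determines the last block of bank~0, since $B_{r+1}\cup B_{r+2}$ avoids that bank. If this block displays a claim $(a,\tau)$, we require that $a$ is the only pointer in the window. This forces $B_{r+2}=\{a\}$.

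In a copy round, the window $B_{-1}\cup B_0\cup B_1$ likewise determines the first block of bank~1. If this block displays a claim $(a,\tau)$, we require that $a$ is the only pointer in the window. This forces $B_{-1}=\{a\}$.

\item\label{c:table} For $\tau\in\Sigma$, let $h_\tau$ be the separator that ends phase $-2$ in rounds of type $\mathrm{copy}_\tau$. For each address $S$ and each claim $(a,\tau)$, introduce a monitor with initial value $1$ that is set to $0$ by $a$, and is set to $1$ by every action outside
\[\{a\}\cup S\cup\Sep_{r+2}\cup\{h_\tau\}.\]
The token $a$ checks this monitor if and only if $(a,\tau)$ is false for $S$.
\end{enumerate}

\noindent\emph{The effect of \ref{c:table}.}
Consider a sequence of rounds that satisfies \ref{c:size}--\ref{c:point}, with address $S^*$. The monitor for $S$ and $(a,\tau)$ is $1$ just before the first occurrence of $a$. Just before a later occurrence, it is $0$ exactly if all actions since the previous occurrence lie in $S\cup\Sep_{r+2}\cup\{h_\tau\}$.

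Suppose that this is the case. No separator from $\Sep_{r+1}$ lies between the two occurrences, so the previous one was in phase $r+2$. In particular, $a\notin S^*$. No separator from $\Sep_{-1}$ lies between them either, so the current occurrence is in phase $-1$. The actions in between are then one separator from $\Sep_{r+2}$, the tokens of $S^*$, and one separator from $\Sep_{-2}$. They all lie in the given set exactly if $S=S^*$ and the current round has type $\mathrm{copy}_\tau$. We have shown:
\begin{quote}
$(*)$\quad Condition \ref{c:table} is violated if and only if, for some claim $(a,\tau)$ that is false for $S^*$, the token $a$ forms phase $r+2$ of one round and phase $-1$ of the next, and the latter round has type $\mathrm{copy}_\tau$.
\end{quote}

\noindent\emph{From a solution to an accepted input.}
Take a valid solution, with address $S$. By \ref{c:keep} and \ref{c:compute}, its copy rounds hold the successive configurations of an accepting run of $\NM$. Each claim $(a,\tau)$ of this run is displayed in both fields in some configuration, which is not the initial one. This configuration is produced in a step round, and the next round has type $\mathrm{copy}_\tau$. By \ref{c:point}, the token $a$ forms phase $r+2$ of the step round and phase $-1$ of the copy round. By $(*)$, the claim is true for $S$. So $\TM$ accepts $x_S$, by~\eqref{eq:claims}.

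\medskip\noindent\emph{From an accepted input to a solution.}
Take an accepting run of $\NM$ whose claims are true for $S$. It prescribes the types of the rounds and the words to be held. In the start round we let both banks hold the initial configuration. In each round we put $B_{-2}=S$ and leave the tokens of the protected bank, if there is one, in their phases.

For an unprotected bank, choose disjoint $u$-sets outside $S$ with the required labels, one block after another. This is possible because each group has at least $2w$ tokens outside $S$ and at most $ru\le w$ of them are taken. The other tokens of the bank outside $S$ go to $B_0$ for bank~0, and to $B_{r+1}$ for bank~1.

Next choose two different tokens of $P\setminus S$ for $B_{-1}$ and $B_{r+2}$. Condition \ref{c:point} prescribes at most one of them, and a prescribed token is outside $S$ because its claim is true. The rest of $P\setminus S$ goes to $B_{r+1}$ in copy rounds and to $B_0$ in the other rounds, and so stays out of the window of \ref{c:point}. Each spare phase has now received at most $15w$ tokens. Since the $n_i$ sum to $80w$, the fillers outside $S$ complete the two spare phases exactly.

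The resulting plan satisfies \ref{c:size}--\ref{c:point}. In a round of type $\mathrm{copy}_\tau$ with $\tau\in\Sigma$, phase $-1$ consists of the token $a$ of the displayed claim $(a,\tau)$, and this claim is true for $S$. By $(*)$, the plan satisfies \ref{c:table} as well. It is thus a valid solution.

\medskip\noindent\emph{Size.}
There are $O(r\Delta)$ tests with at most $2^{80w}$ monitors each, and \ref{c:table} adds $10\,t\,w\Delta$ monitors. For large $w$ the task therefore has size $2^{O(w)}$, with an absolute constant. It depends on the input strings only through the checks in \ref{c:table}, each of which depends on at most one input bit. Everything else, including the labels, is hard-wired into the circuit.
\end{proof}

\begin{theorem}\label{thm:a}
Let $R$ be $\{\Asf\}$ or $\{\Asf,\Dsf\}$. The following holds already for Boolean instances with an empty stored plan.
\begin{enumerate}[label=\textnormal{(\roman*)},itemsep=0pt]
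\item Under Hypothesis~\ref{hyp:space}, $R$-\casemod{} has no compression of size $o(\sqrt p\,2^p)$.
\item Under Hypothesis~\ref{hyp:neth}, it has no compression of size $2^p/p^{\omega(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that such a compression exists, and let $f$ be its size. Fix $\varepsilon>0$. For large $n$ put $w=\lceil\varepsilon n\rceil$ and $K=80w$, so that $t=\Theta(2^K/\sqrt K)$ in Lemma~\ref{lem:main}.

(i) Take any language in $\mathrm{NSPACE}(O(n))$. This class is closed under complement~\cite{Imm,Sze}, so some linear-space machine $\TM$ accepts the complement. Apply Lemma~\ref{lem:main} with $m=n$, $\Delta=\lceil1/\varepsilon\rceil$ and a sufficiently large constant $C$. The tasks have parameter $p\le K+\kappa\Delta+2=K+O(1)$. Hence
\[f(p)=o(\sqrt K\,2^K)=o(Kt),\]
and for large $n$ Lemma~\ref{lem:or} applies with $\lambda=K$. It gives nondeterministic circuits of size $2^{O(w)}=2^{O(\varepsilon n)}$ for the language. The constant in the exponent depends only on the compression. Since $\varepsilon$ was arbitrary, Hypothesis~\ref{hyp:space} fails.

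(ii) Let $\TM$ accept the satisfiable sparse formulas, using space $O(n)$ for $n$ variables. Here $m=O(n\log n)$, and we take $\Delta=\lceil m/w\rceil=O(\log K)$. Then $p\le K+O(\log K)$, so $f(p)\le2^K/K^{\omega(1)}<t$ for large $n$. Lemma~\ref{lem:or} with $\lambda=1$ gives nondeterministic circuits of size $2^{O(\varepsilon n)}$ for the unsatisfiable sparse formulas. So Hypothesis~\ref{hyp:neth} fails.
\end{proof}

\paragraph{Few glue actions and few glue steps}
When the steps also count towards the parameter, we can no longer afford to repeat the address. Choosing $s$ out of $K$ tokens once costs $K+s$, and maximizing $\binom Ks$ for a given sum leads to the golden ratio. It remains to check the selected formula with a negligible number of further actions and steps.

\begin{theorem}\label{thm:la}
Let $R$ be $\{\Lsf,\Asf\}$ or $\{\Lsf,\Asf,\Dsf\}$, and let $1<\gamma<\varphi$. Under Hypothesis~\ref{hyp:neth}, $R$-\casemod{} has no compression of size $O(\gamma^p)$, even for Boolean instances with an empty stored plan.
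\end{theorem}
\begin{proof}
\emph{Formulas as tables.}
Consider a sparse formula on $n$ variables. Put $g=\lceil n^{1/4}\rceil$ and $b=\lfloor\log g!\rfloor=\Theta(g\log n)$. Divide the variables, and also the at most $3n$ clauses, into $g$ consecutive groups of size $O(n/g)$. Let $\ell_{ij}$ be the number of variables of group $i$ that occur in clause group $j$.

We form a $g\times g$ table with $\lceil\ell_{ij}/b\rceil$ \emph{registers} in cell $(i,j)$. A register holds a permutation of $[g]$, which represents $b$ bits by a fixed surjection. The first $\ell_{ij}$ bits of the cell are read as truth values for the $\ell_{ij}$ variables. A \emph{line} is a row or a column, and a \emph{filling} of a line gives a permutation to each of its registers. A filling of a row is \emph{good} if it gives no variable two different values. A filling of column $j$ is \emph{good} if it satisfies clause group $j$. The formula is satisfiable if and only if all registers can be filled so that every line is good.

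By sparsity, the $\ell_{ij}$ sum to $O(n/g)$ along each line. A line thus has $O(n/(gb)+g)=O(n/(gb))$ registers and $2^{O(n/g)}$ fillings, and there are $O(n/b)$ registers in total. We call the matrix $(\ell_{ij})$ the \emph{shape} of the formula. There are at most $(n+1)^{g^2}=2^{o(n)}$ shapes, so it suffices to build one nondeterministic circuit for each shape. Fix a shape that occurs, and replace every input of another shape by a fixed formula of this shape.

\medskip\noindent\emph{Tokens.}
Fix $\varepsilon>0$ and put $N=\lceil\varepsilon n\rceil$. The sum $\sum_s\binom{N-s}{s}$ is a Fibonacci number and is at least $\varphi^{N-1}$. Choose $K$ and $s$ with $K+s=N$ and
\[t=\binom Ks\ge\frac{\varphi^{N-1}}{N+1}.\]
We take $K$ \emph{address tokens}, and index $t$ input formulas as $F_S$ by the $s$-sets $S$ of address tokens. Each register $\rho$ gets $g$ tokens $(\rho,1),\dots,(\rho,g)$. Finally, we take two \emph{memories} $W_1,W_2$ of $2gu$ tokens each.

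For $i\in[g]$, label the $iu$-subsets of $W_1$ with fillings of row $i$, in such a way that every $(i-1)u$-subset has supersets with all labels. Label the subsets of $W_2$ in the same way for the columns. There are at most $2^{2gu}$ sets to extend, and each has at least $\binom{gu}{u}\ge g^u$ supersets of the required size. By Lemma~\ref{lem:label}, some $u=O(n/(g\log n))$ suffices. There are then $K+O(n/\log n)$ tokens.

\medskip\noindent\emph{Phases.}
The control graph is a path, and every phase has a \emph{quota}. The quota of the first phase is $s$ address tokens. Next comes the \emph{row sweep}, which treats the rows in order. Row $i$ has a \emph{writing phase}, with a quota of $u$ tokens of $W_1$. It is followed by $g$ \emph{reading phases}, each with a quota of one token from every register of the row. The \emph{column sweep} then treats the columns in the same way, using $W_2$.

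Each separator tests that its phase contains at least its quota. The bound $M$ is the number of separators plus the sum of all quotas. In a valid solution of length at most $M$, every phase therefore contains exactly its quota and nothing else. Let $S$ be the set used in the first phase. We add three kinds of tests. In the first two, we consider the $i$-th line of a sweep with memory $W$.

\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item\label{t:good} At the end of the writing phase, the window since the start of the plan must include a set $S'\cup W'$. Here $S'$ is an $s$-set of address tokens, and $W'$ is an $iu$-subset of $W$ whose label is good for $F_{S'}$.

This window contains just $s$ address tokens and at most $iu$ tokens of $W$. So $S'=S$, and $W'$ consists of all tokens of $W$ used so far. We call its label $\theta=(\theta_\rho)_\rho$ the \emph{chosen filling} of the line. It is good for $F_S$.

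\item\label{t:read} At the end of the $y$-th reading phase, the window since the start of the sweep must include an $iu$-subset of $W$, with label $\theta'$ say, together with the tokens $(\rho,\theta'_\rho(1)),\dots,(\rho,\theta'_\rho(y))$ for every register $\rho$ of the line.

The subset can only be $W'$, so $\theta'=\theta$. A register lies on only one line of a sweep, so the window has at most $y$ tokens of $\rho$. By induction on $y$, the $y$-th reading phase uses the token $(\rho,\theta_\rho(y))$.

\item\label{t:equal} Let $\rho$ be a register in cell $(i,j)$, and let $y\in[g]$. The window from the end of the $y$-th reading phase of row $i$ to the end of the $y$-th reading phase of column $j$ must include all $g$ tokens of $\rho$.

If the row has chosen the permutation $\mu$ for $\rho$ and the column has chosen $\nu$, this says that $\{\mu(y+1),\dots,\mu(g)\}\cup\{\nu(1),\dots,\nu(y)\}=[g]$. It holds for all $y$ if and only if $\mu=\nu$.
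\end{enumerate}

A solution within the bound thus yields good fillings of all lines that agree on every register, and so $F_S$ is satisfiable. Conversely, suppose that $F_S$ is satisfiable, and fill its table so that all lines are good. Use $S$ in the first phase. In each writing phase, add $u$ new memory tokens so that the label is the filling of the line. In the reading phases, list the permutations of its registers. This plan has length $M$ and passes all tests.

\medskip\noindent\emph{Size.}
There are $1+2g(g+1)=O(\sqrt n)$ separators. So the task has $K+O(n/\log n)$ actions and $M=s+O(n/\log n)$, and its parameter is $p=N+o(n)$. A compression of size $O(\gamma^p)$ outputs fewer than $t$ bits for large $n$. There are polynomially many tests with at most $2^{N+o(n)}$ monitors each. Whether a monitor is checked can be decided by going through the subsets of $Z$, with the labels hard-wired. Hence the task is computed by a circuit of size $2^{O(N)}$.

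Lemma~\ref{lem:or} with $\lambda=1$, applied to each shape, gives nondeterministic circuits of size $2^{O(\varepsilon n)}$ for the unsatisfiable sparse formulas. The constant does not depend on $\varepsilon$, so Hypothesis~\ref{hyp:neth} fails.
\end{proof}

\paragraph{Few variables}
The remaining variants contain $\Vsf$, and standard arguments settle them.

\begin{proposition}\label{prop:vd}
Let $R$ be $\{\Vsf,\Dsf\}$ or $\{\Lsf,\Vsf,\Dsf\}$. For every $\varepsilon>0$, $R$-\casemod{} has a kernel of size $O(p^{\varepsilon p})$. Under Hypothesis~\ref{hyp:neth}, it has no compression of size $p^{o(p)}$.
\end{proposition}
\begin{proof}
From each of $I$ and $J[c]$, glue steps reach at most $(d+1)^v\le p^p$ states. An instance of size greater than $p^{\varepsilon p}$ can thus be solved in polynomial time by breadth-first search. Smaller instances are kept.

For the lower bound, fix an integer $g$ and take $t=2^{\lceil n/g\rceil}$ sparse formulas $F_1,\dots,F_t$ on $n$ variables. Split these variables into $g$ blocks of size at most $\lceil n/g\rceil$. We use planning variables that hold $\lfloor\frac12\log n\rfloor$ bits each. Then $O(n/\log n)$ of them can store an index $i\in[t]$ and, separately, an assignment to each block. A counter variable forces a solution to pass through $M=1+g+g^3$ stages of one step each.

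The first stage writes an index, and the next $g$ stages write the blocks. Each of these stages has at most $t$ actions. Each later stage belongs to a triple of blocks. It has one action for every index $i$ and every assignment to these blocks that satisfies all clauses of $F_i$ lying within them. The precondition requires that this index and this assignment are stored. There are at most $t^4$ such actions per stage.

The task is positive if and only if some $F_i$ is satisfiable, and it is computed by a circuit of size $t^{O(1)}$. Its parameter is $p=O(n/\log n)$, so $p^{o(p)}=2^{o(n)}<t$ for large $n$. Lemma~\ref{lem:or} gives nondeterministic circuits of size $2^{O(n/g)}$ for unsatisfiability, and $g$ was arbitrary.
\end{proof}

\begin{proposition}\label{prop:va}
If $\{\Vsf,\Asf\}\subseteq R$, then $R$-\casemod{} has a compression of size $O(p^2\log p)$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, it has none of size $O(p^{2-\varepsilon})$ for any $\varepsilon>0$.
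\end{proposition}
\begin{proof}
In the task of Lemma~\ref{lem:task}, the actions, the initial state and the goal mention at most $2k+4$ values of each variable. After renaming these values, the task takes $O(p^2\log p)$ bits.

Jansen and Pieterse~\cite{JP} proved that \textsc{Dominating Set} on $n$-vertex graphs has no compression of size $O(n^{2-\varepsilon})$ unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Give each vertex a Boolean variable with initial value $0$ and goal value $1$, and an action that sets the variables of its closed neighbourhood to $1$. Let $M\le n$ be the permitted size of the dominating set. This is an equivalent task with $p\le3n+2$.
\end{proof}

We end with $\Vsf$ alone. The reduction in~\cite{HRS} starts from the longest common subsequence problem. That problem is complete for XNLP, the subclass of XNL in which the machine also runs in fpt time~\cite{EST,BGNS}. The usual simulation of a machine by a planning instance gives the exact complexity.

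\begin{proposition}\label{prop:xnl}
$\{\Vsf\}$-\casemod{} is XNL-complete under fpt-reductions.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:task} reduces an instance to a task with at most $v+1$ variables. If this task has size $n$, it has at most $n^{v+1}$ states. A machine can guess a shortest solution step by step, storing one state and a step counter in $O((v+1)\log n)$ bits. This proves membership.

For hardness, take a nondeterministic machine that uses space $f(p)\log n$, and an input of length $n$. We may assume that it accepts in a unique state with its heads at the left end. Divide the work tape into $f(p)$ blocks of $\lceil\log n\rceil$ cells, and give each block a variable with $n^{O(1)}$ values. One more variable holds the machine state and the head positions. For each value of this variable, each content of the scanned block and each possible transition, introduce an action that updates these two variables. The initial state describes the initial configuration, the goal is acceptance, and $M$ is the number of states. The task is computed in fpt time, has $f(p)+1$ variables, and is positive if and only if the machine accepts.
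\end{proof}

\section{Conclusion}
We have refined the classification of \casemod{} by upper bounds and conditional lower bounds on compression in all ten tractable cases, and by a completeness result for the one open intractable case. For $k$ glue actions, an instance is determined by its length bound and $k+2$ union-closed families, which gives a compression to $O(\sqrt k\,2^k)$ bits. Under Hypothesis~\ref{hyp:space}, no polynomial-time algorithm achieves a smaller order of magnitude. Under Hypothesis~\ref{hyp:neth}, the best base of the exponential is $2$, and it becomes the golden ratio when the glue steps are counted too.

The exponential lower bounds rest on exponential hardness assumptions, and we do not know whether they follow from $\nocollapse$ alone. It also remains to find the exact polynomial factor for $\{\Lsf,\Asf\}$, and for kernels in place of compressions.

\end{document}
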